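\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}

\title{Sharp detection thresholds for a multicolored\\ random reinforced urn with many arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multicolored, multiple-drawing random reinforced urn is a bandit design under which equality of the expected payoffs can be tested consistently when the number $d$ of arms is fixed. This paper determines how many draws any test needs against sparse alternatives as $d\to\infty$. Under the alternative, $s\le d^{1/2-\epsilon}$ arms have payoff law $Q$ and the others have law $P$. The two laws are fixed, have means $m_Q,m_P$ and finite third moments, and $dQ/dP$ has moments of all orders. Batch sizes are bounded and may be adaptive. If $s\to\infty$ and $Q$ has an exponential moment, the minimax risk falls from one to zero at an explicit threshold, given by the explosion time of a moment of a branching process. The threshold is linear in $d$ when $s$ is a power of $d$, whereas equal allocation needs order $d\log d$ draws. For fixed $s$, the critical order is $d(\log d)^{m_P/m_Q}$, and we find the limiting risk. Without the exponential moment, and for $s\ge d^{\epsilon}$, order $d(\log^3d/s)^{1/4}$ draws are always necessary, and examples show that the exponent $1/4$ is best possible. For bounded payoffs with $m_Q>m_P$, a test that uses none of $P$, $Q$ and $s$ attains the optimal order.
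\end{abstract}

\section{Introduction}\label{sec1}
In the urn of Eggenberger and P\'olya \cite{EP}, a ball is drawn at random and put back with a fixed number of new balls of its color. If this number is random, with a law that depends on the color, one obtains the randomly reinforced urn (RRU). Reading colors as arms and reinforcements as payoffs turns the RRU into a response-adaptive design. The paper \cite{MPS} proved that the color with the strictly largest mean takes over the urn. For two colors, the paper \cite{MF} found the exact order of the number of inferior draws and gave a test for equal means. Exact orders for more colors were obtained in \cite{ZHCC}. Two-color urns with a random number of draws per stage, and the corresponding test, were studied in \cite{CLM1,CLM2}.

Yang, Hu, Li and Bai \cite{YHLB} combined these features in the multicolored, multiple-drawing RRU (MMRU). Let $m_1\ge\dots\ge m_d$ be the expected payoffs. Under a third moment condition and some convergence conditions, they showed that arm $k$ is drawn about $n^{m_k/m_1}$ times in $n$ stages. They then constructed a chi-squared test of
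\begin{equation}\label{YH0}
H_0:\ m_1=\dots=m_{k_0},
\end{equation}
whose power tends to one. The recent paper \cite{YYJ} added a functional central limit theorem and sequential tests for a closely related urn. All these results keep $d$ fixed. They leave open how many arms can be compared with a given number of draws, by this test or by any other.

For independent observations, such questions belong to the theory of sparse detection. Sharp boundaries were found for normal means in \cite{Ing,DJ} and for general mixtures in \cite{CW}. The paper \cite{LF} showed that the maximum statistic is optimal when the signals are random with sufficiently heavy tails. Adaptive designs built for the purpose of detection were studied in \cite{HCN,Cas}, and they can do much better than equal allocation. The urn fits neither setting. Its design is prescribed, and the sample size of each arm depends on the payoffs of all arms. We know of no earlier detection threshold for it.

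This paper considers \eqref{YH0} with $k_0=d\to\infty$. Under the null hypothesis every arm has payoff law $P$. Under the alternative, $s\le d^{1/2-\epsilon}$ unknown arms have law $Q$ instead. We assume finite third moments, and that $\ell=dQ/dP$ has moments of all orders. Each color starts with $b$ balls. Our main result states that if $s\to\infty$ and $Q$ has an exponential moment, then the critical number of draws is
\begin{equation}\label{Bstar}
B^*=\frac{bd}{m_P}\left\{\exp\left(m_P\int_0^\infty\frac{d\theta}{\E_Q[\ell(A)^{r_d}e^{\theta A}]-1}\right)-1\right\},
\qquad r_d=\frac{\log s}{\log(d/s)}.
\end{equation}
With $(1-\epsilon)B^*$ draws every test is asymptotically powerless, and with $(1+\epsilon)B^*$ draws some test has vanishing errors. The threshold does not depend on the rule for the bounded batch sizes, or on whether balls are drawn with replacement.

When $s$ is a power of $d$, the value $B^*$ is linear in $d$. A bounded number of draws per arm then suffices, although the statistic of \cite{YHLB} is not yet defined and equal allocation is powerless. The reason is that reinforcement gives the sample size of an arm an exponential tail, so that some of the $s$ special arms are drawn order $\log d$ times. For fixed $s$ there is no sharp threshold, and we compute the limiting risk at the scale $d(\log d)^{m_P/m_Q}$. We also find the best exponent in a lower bound valid under third moments alone. Finally, for bounded payoffs and $m_Q>m_P$, we give a test of optimal order that is valid under the whole of \eqref{YH0}.

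Several of our tools are classical. The comparison of an urn with a branching process goes back to \cite{AK}. For the backward equation and the martingale limit, see \cite[Chapter III]{AN}. Integrals like the one in \eqref{Bstar} describe moment explosions of affine processes \cite{KR}. The truncated second moment method is standard in sparse detection \cite{Ing}, and the cancellation of the design in likelihood ratios is used in \cite{Cas}. The optimality of a maximum statistic here is analogous to the result of \cite{LF}. The main additional steps are a supermartingale bound that holds in the multiple-drawing urn without error terms, and a matching lower tail bound that remains valid as $r_d\to0$.

Section \ref{sec2} sets out the model. Section \ref{sec3} describes the behavior of a small set of arms, and Section \ref{sec4} states the thresholds. Section \ref{sec5} treats unknown payoff laws, and Section \ref{sec6} gives examples. The proofs are in Appendix \ref{appA}, with technical and auxiliary results in Appendices \ref{appB} and \ref{appC}.

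\section{Notation and Assumptions}\label{sec2}
The urn starts with $b$ balls of each of $d$ colors, where $b\ge1$ is a fixed integer. At stage $n$ we draw $N_n$ balls, of which $X_{nk}$ have color $k$. The composition and the total number of balls are
\[
H_{nk}=b+\sum_{i=1}^nA_{ik}X_{ik},\qquad S_n=\sum_{k=1}^dH_{nk}.
\]
The statistician observes $N_n$, the vector ${\bf X}_n=(X_{nk})_k$, and the payoffs $A_{nk}$ for which $X_{nk}\ge1$. Let $\F_n$ be generated by the observations of the first $n$ stages, and put $\G_n=\sigma(\F_n,N_{n+1})$. The model is the MMRU of \cite{YHLB} with time-homogeneous payoffs.
\begin{enumerate}[label=\Roman*.]
\item We have $1\le N_n\le C_1$ for a constant $C_1$. The conditional law of $N_n$ given $\F_{n-1}$ is a known rule, which is otherwise arbitrary.
\item Given $\G_{n-1}$, the balls are drawn uniformly, with or without replacement. Without replacement, the payoffs are required to be integers.
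\item The vectors ${\bf A}_n=(A_{nk})_k\in[1,\infty)^d$ are identically distributed, and ${\bf A}_n$ is independent of $(\G_{n-1},{\bf X}_n)$. Its components may be dependent.
\end{enumerate}
Put $D_n=N_1+\dots+N_n$. Given a budget $B=B_d>0$, the experiment stops at $\nu=\min\{n:D_n\ge B\}\le\lceil B\rceil$.

For $I\subset\{1,\dots,d\}$, let $\mathcal P_I$ be the set of laws of ${\bf A}_1$ with marginals $Q$ on $I$ and $P$ off $I$. The minimax risk is
\[
\R_d(B)=\inf_\phi\Big\{\sup_{\mathcal P_\varnothing}\E\phi+\max_{|I|=s}\sup_{\mathcal P_I}\E(1-\phi)\Big\},
\]
where $\phi\in[0,1]$ ranges over the $\F_\nu$-measurable tests. For a given rule, $\R_d(B)$ is nonincreasing in $B$.

\begin{Assumption}\label{as1}
The laws $P\ne Q$ do not depend on $d$ and have finite third moments. The density $\ell=dQ/dP$ exists, and $\int\ell^p\,dP<\infty$ for all $p\ge1$.
\end{Assumption}
\begin{Assumption}\label{as2}
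For some $\epsilon_0>0$, we have $1\le s\le d^{1/2-\epsilon_0}$.
\end{Assumption}
\begin{Assumption}\label{as3}
For some $\theta>0$, we have $\E_Qe^{\theta A}<\infty$.
\end{Assumption}

Here $\E_Q$ refers to a variable $A$ with law $Q$. We write $m_P,m_Q$ for the two means, and
\[
K=\E_Q\log\ell(A)\in(0,\infty),\qquad \chi=\int\ell^2\,dP-1\in(0,\infty).
\]
Limits are taken as $d\to\infty$ and hold for every sequence of rules. The constants $C,c>0$ may change from line to line. They do not depend on $d$, on the rule, or on the dependence between arms.

\begin{remark}
All our lower bounds are proved with independent arms, and all our upper bounds hold under arbitrary dependence. The theorems are therefore unchanged if independence is assumed. The lower bounds also apply to any larger null hypothesis, such as \eqref{YH0}. The alternative of \cite{YHLB} corresponds to $m_Q>m_P$, but this inequality is needed only in Section \ref{sec5}.
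\end{remark}

\section{Asymptotic properties of a small set of arms}\label{sec3}
\subsection{The clock and the branching approximation}
Define
\[
h_n=\frac{N_n}{S_{n-1}},\qquad \tau_n=\sum_{i=1}^nh_i,\qquad t_B=\frac1{m_P}\log\Big(1+\frac{m_PB}{bd}\Big).
\]
Then $\E(X_{nk}|\G_{n-1})=h_nH_{n-1,k}$ and $h_n\le C_1/(bd)$. Thus every ball is drawn at unit rate on the clock $\tau_n$. We first show that this clock is almost deterministic.

\begin{lemma}\label{clock}
Under Assumptions \ref{as1}--\ref{as2}, let $B\le d(\log d)^C$. Uniformly over $|I|\le s$ and $\mathcal P_I$, with probability tending to one,
\[
\max_{n\le\nu}|S_n-bd-m_PD_n|\le d^{2/3}\qquad\text{and}\qquad|\tau_\nu-t_B|\le d^{-1/4}.
\]
\end{lemma}

Let $U(t)$ be the continuous-time branching process that jumps at rate $U(t)$ and whose successive increments, called marks, are independent with law $Q$. Its initial mass is $U(0)=b$ unless stated otherwise. Let $J(t)$ be the number of jumps up to time $t$, and let $Y(t)$ be the sum of $\log\ell(a)$ over their marks $a$. By Lemma \ref{branch}, $e^{-m_Qt}U(t)$ converges almost surely to a variable $W>0$. We denote its distribution function by $F$.

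\begin{lemma}\label{couple}
Let the $s$ arms of a set $I$ have a law $Q$ with finite second moment, and let $t>0$. The urn can be coupled with independent copies $(U_k)_{k\in I}$ of $U$ so that, outside an event of probability at most $Cs^2te^{2m_Qt}/d$, one of the following occurs at each stage $n\le\nu$ with $\tau_n\le t$.
\begin{enumerate}[label=(\roman*)]
\item No ball with color in $I$ is drawn, and no copy jumps in $(\tau_{n-1},\tau_n]$.
\item Exactly one such ball is drawn, say of color $k$, and the only jump in $(\tau_{n-1},\tau_n]$ is a jump of $U_k$ with mark $A_{nk}$.
\end{enumerate}
\end{lemma}

Under Assumption \ref{as2}, the exceptional probability tends to zero whenever $t=O(\log\log d)$.

\subsection{The likelihood ratio of one arm}
For $r,\theta\ge0$ put $\Psi_r(\theta)=\E_Q[\ell(A)^re^{\theta A}]-1\in[0,\infty]$. With $1/\infty=0$, define
\[
T(r)=\int_0^\infty\frac{d\theta}{\Psi_r(\theta)}\quad(r>0),\qquad
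\log\gamma=\int_0^\infty\Big(\frac{m_Q}{\Psi_0(\theta)}-\frac{\I(\theta\le1)}{\theta}\Big)d\theta .
\]

\begin{lemma}\label{Tlem}
Under Assumptions \ref{as1} and \ref{as3}, $T$ is positive, finite, continuous and strictly decreasing. Moreover, $0<\gamma<\infty$ and
\[
T(r)=\frac1{m_Q}\log\frac{m_Q\gamma}{Kr}+o(1)\qquad\text{as } r\downarrow0 .
\]
\end{lemma}

We freeze the likelihood ratio of an arm when the clock passes $t$, or when the arm first appears twice in one batch. That is, with $\kappa_k=\min\{n:X_{nk}\ge2\}$, we set
\[
L^t_{nk}=\prod_{i\le n:\ X_{ik}=1,\ i<\kappa_k,\ \tau_i\le t}\ell(A_{ik}),\qquad L^{t}_{*k}=\max_{0\le n\le\nu}L^t_{nk}.
\]
These quantities are observable. When the coupling of Lemma \ref{couple} succeeds, for all $k\in I$,
\begin{equation}\label{transfer}
\log L^t_{*k}=\sup_{u\le t'}Y_k(u),\qquad\text{where}\quad 0\le (t\wedge\tau_\nu)-t'\le C_1/(bd).
\end{equation}
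Here $t'$ is the largest $\tau_n\le t$ with $n\le\nu$. The next two lemmas show that the likelihood ratio of a special arm has tail index $r$ at time $T(r)$.

\begin{lemma}\label{upper}
Under Assumptions \ref{as1} and \ref{as3}, let $0<t<T(r)$ and $M=(1-e^{t-T(r)})^{-b}$. Put $p=r$ if arm $k$ has law $Q$, and $p=1+r$ if it has law $P$. Then $\E(L^t_{\sigma k})^p\le M$ for every bounded stopping time $\sigma$, and
\[
\PP(L^t_{*k}\ge x)\le Mx^{-p}\qquad(x>0).
\]
\end{lemma}

\begin{lemma}\label{lower}
Under Assumptions \ref{as1} and \ref{as3}, fix $\eta>0$ and let $\rho_d\in(0,1]$ and $y_d\to\infty$. Then
\[
\PP\{\rho_dY(T(\rho_d)+\eta)\ge y_d\}\ge e^{-(1+o(1))y_d}.
\]
\end{lemma}

\section{Detection Thresholds}\label{sec4}
\subsection{A growing number of special arms}
In the present notation, \eqref{Bstar} reads $B^*=(bd/m_P)(e^{m_PT(r_d)}-1)$.

\begin{theorem}\label{main}
Under Assumptions \ref{as1}--\ref{as3}, let $s\to\infty$ and fix $\epsilon\in(0,1)$. Then
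\[
\R_d(B)\to\begin{cases}1,&\text{if } B\le(1-\epsilon)B^*,\\ 0,&\text{if } B\ge(1+\epsilon)B^*.\end{cases}
\]
\end{theorem}

The size of the threshold follows at once from Lemma \ref{Tlem}.

\begin{corollary}\label{size}
In Theorem \ref{main}, $B^*\asymp d(\log d/\log s)^{m_P/m_Q}$. More precisely:
\begin{enumerate}[label=(\roman*)]
\item if $s=d^{1-\beta+o(1)}$ with $1/2<\beta<1$, then
\[
\frac{B^*}d\to c(\beta)=\frac b{m_P}\big\{e^{m_PT((1-\beta)/\beta)}-1\big\}\in(0,\infty);
\]
\item if $\log s=o(\log d)$, then
\[
B^*\sim\frac{bd}{m_P}\Big(\frac{m_Q\gamma\log d}{K\log s}\Big)^{m_P/m_Q}.
\]
\end{enumerate}
\end{corollary}

\subsection{A fixed number of special arms}
When $s$ is fixed, the early luck of the special arms does not average out, and it remains visible in the limit.

\begin{theorem}\label{fixed}
Under Assumption \ref{as1}, let $s$ be fixed and $B\sim z\,d(\log d)^{m_P/m_Q}$ with $0<z<\infty$. Then
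\[
\R_d(B)\to F(w)^s\in(0,1),\qquad w=\frac{m_Q}K\Big(\frac b{m_Pz}\Big)^{m_Q/m_P}.
\]
\end{theorem}

\begin{remark}
Suppose instead that every arm is observed exactly $j$ times. Lemma \ref{second}(i), with all payoffs selected and $v\le(1+\chi)^j$, shows that the risk tends to one under Assumptions \ref{as1}--\ref{as2} if $j\le\epsilon_0\log d/\log(1+\chi)$. So equal allocation needs order $d\log d$ draws. For $m_Q>m_P$, the budgets in Theorems \ref{main} and \ref{fixed} are $o(d\log d)$.
\end{remark}

\begin{remark}
For $k_0=d$, the statistic of \cite{YHLB} needs an observation from every arm. Let $B\le d^{1+a}$ with $0<a<1/(4\max\{b,m_P\})$. By \eqref{apriori} below, $\tau_\nu\le t:=a\log d+1$. Apply Lemma \ref{couple}, with $P$ in place of $Q$, to $\lfloor d^{1/4}\rfloor$ arms with law $P$. The coupling fails with probability $o(1)$, and each copy has no jump up to time $t$ with probability $e^{-bt}\gg d^{-1/4}$. Hence, with probability tending to one, some arm is never drawn. That statistic therefore needs polynomially more draws than the optimal test.
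\end{remark}

\subsection{Payoffs with polynomial tails}
Without Assumption \ref{as3}, a single large payoff can attract $\log d$ further draws almost immediately. Fewer than $d$ draws may then suffice.

\begin{theorem}\label{heavy}
Under Assumptions \ref{as1}--\ref{as2}, let $s\ge d^{\epsilon_0}$, $\alpha\ge3$ and $\lambda=\{(\log d)^\alpha/s\}^{1/(1+\alpha)}$.
\begin{enumerate}[label=(\roman*)]
\item If $Q(A>y)=O(y^{-\alpha})$ as $y\to\infty$ and $B/(d\lambda)\to0$, then $\R_d(B)\to1$.
\item If $\liminf_{y\to\infty}y^\alpha Q(A>y)>0$ and $B/(d\lambda)\to\infty$, then $\R_d(B)\to0$.
\end{enumerate}
\end{theorem}

The third moment condition of \cite{YHLB} implies the tail bound in (i) with $\alpha=3$. Together with Case c of Section \ref{sec6}, this gives the following.

\begin{corollary}
Under Assumptions \ref{as1}--\ref{as2} and $s\ge d^{\epsilon_0}$, we have $\R_d(B)\to1$ whenever $B=o\big(d(\log^3d/s)^{1/4}\big)$. The exponent $1/4$ cannot be replaced by a smaller number.
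\end{corollary}

\section{Hypothesis Testing with Unknown Payoff Laws}\label{sec5}
The tests behind Section \ref{sec4} use $P$ and $Q$, and in Theorem \ref{main} also $s$. We now show that for bounded payoffs this knowledge affects at most the constant. Suppose that all payoffs lie in $[1,C_2]$ and that $d\le B\le d\log d$. A longer experiment can be truncated. Let $\bar A_k(j)$ be the average of the first $j$ observed payoffs of arm $k$, and let $\hat m=(S_\nu-bd)/D_\nu$. We use the critical region
\[
\mathcal W=\Big\{\max_{k,j}\sqrt j\,|\bar A_k(j)-\hat m|>2C_2\sqrt{\log d}\Big\},
\]
where the maximum is over the pairs $(k,j)$ available at stage $\nu$.

\begin{theorem}\label{adapt}
\begin{enumerate}[label=(\roman*)]
\item We have $\PP(\mathcal W)\to0$, uniformly over all laws of ${\bf A}_1$ on $[1,C_2]^d$ whose $d$ means are equal.
\item Let Assumptions \ref{as1}--\ref{as2} hold, with $P,Q$ supported in $[1,C_2]$ and $m_Q>m_P$. There is a constant $C$ such that $\PP(\mathcal W)\to1$, uniformly over $|I|=s$ and $\mathcal P_I$, if $s\to\infty$ and $B\ge Cd(\log d/\log s)^{m_P/m_Q}$. The same holds if $s$ is fixed and $B/\{d(\log d)^{m_P/m_Q}\}\to\infty$.
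\end{enumerate}
\end{theorem}

By Corollary \ref{size} and Theorem \ref{fixed}, both orders are optimal. We do not determine the sharp constant for the larger null hypothesis in (i).

\section{Examples}\label{sec6}
\begin{enumerate}[label=Case \alph*.,leftmargin=*]
\item Let $P$ be uniform on $\{1,2\}$ and let $Q$ be the point mass at $2$. Then $\Psi_r(\theta)=2^re^{2\theta}-1$ and $T(r)=-\frac12\log(1-2^{-r})$, so
\[
c(\beta)=\tfrac{2b}3\big\{(1-2^{1-1/\beta})^{-3/4}-1\big\}.
\]
For $b=1$ and $s\sim d^{1/3}$, the threshold is about $1.008\,d$ draws. For $b=2$, the process $U/2$ is a Yule process, so $W/2$ is standard exponential. The limiting risk for $s=1$ and $B\sim z\,d(\log d)^{3/4}$ is then $1-\exp\{-(4/(3z))^{4/3}/\log2\}$.

\item Let $A-1$ be Poisson with mean $\mu_P$ under $P$ and $\mu_Q\ne\mu_P$ under $Q$. Assumptions \ref{as1} and \ref{as3} hold, and
\[
\Psi_r(\theta)=\exp\big\{\theta+r(\mu_P-\mu_Q)+\mu_Q[(\mu_Q/\mu_P)^re^\theta-1]\big\}-1 .
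\]

\item For $\alpha>3$, let $Q(\{j\})$ be proportional to $j^{-\alpha-1}$ for $j\ge1$, and let $P=(Q+\delta_1)/2$. Then $\ell\le2$, $m_Q>m_P$, and Assumption \ref{as1} holds. Both parts of Theorem \ref{heavy} apply, so the critical order is exactly $d\{(\log d)^\alpha/s\}^{1/(1+\alpha)}$. The exponent $1/(1+\alpha)$ increases to $1/4$ as $\alpha\downarrow3$.
\end{enumerate}

\appendix
\section{Proofs of main results}\label{appA}

\begin{proof}[Proof of Lemma \ref{clock}]
Comparison with an integral gives, for fixed $m>0$ and every $B$,
\begin{equation}\label{riemann}
\sum_{n\le\nu}\frac{N_n}{bd+mD_{n-1}}=\frac1m\log\Big(1+\frac{mB}{bd}\Big)+O(1/d).
\end{equation}
Payoffs are at least one, so $S_n\ge bd+D_n$. Hence, for every $B$,
\begin{equation}\label{apriori}
\tau_\nu\le\log\{1+B/(bd)\}+O(1/d).
\end{equation}
For $k\in I$ we have $\E(H_{nk}|\G_{n-1})=(1+m_Qh_n)H_{n-1,k}$, so $e^{-m_Q\tau_n}H_{nk}$ is a supermartingale. Let $G$ be the number of drawn balls with color in $I$. Then $G\le\sum_{k\in I}H_{\nu k}$, and \eqref{apriori} gives $\E G\le s(\log d)^C\le d^{1/2}$ for large $d$.

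The martingale
\begin{equation}\label{mart}
\Xi_n=\sum_{i\le n}\sum_kX_{ik}(A_{ik}-\E A_{ik})
\end{equation}
has increments with bounded variance, by the Cauchy--Schwarz inequality and $N_i\le C_1$. By Doob's inequality, $\E\max_{n\le\nu}\Xi_n^2\le C\lceil B\rceil$. Since
\[
|S_n-bd-m_PD_n|\le|\Xi_n|+|m_Q-m_P|G\qquad(n\le\nu),
\]
the first claim follows. On that event, \eqref{riemann} yields $\tau_\nu=(1+O(d^{-1/3}))(t_B+O(1/d))$. As $t_B=O(\log\log d)$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{couple}]
We proceed stage by stage. Suppose that the coupling has succeeded through stage $n-1$, so that $U_k(\tau_{n-1})=H_{n-1,k}$ for $k\in I$. Generate $N_n$ and condition on everything constructed so far. Put
\[
H=\sum_{k\in I}H_{n-1,k},\qquad w=h_nH,\qquad \mu(k,da)=h_nH_{n-1,k}Q(da).
\]
The measure $\mu$ has mass $w$. We classify the next step of either system as empty, as a single event $(k,a)$, or as multiple.

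In the urn, $X=\sum_{k\in I}X_{nk}$ satisfies $\E X=w$ and $\E X(X-1)\le w^2$ under both drawing schemes. So the step is empty with probability at least $1-w$. Moreover,
\[
\PP(X=X_{nk}=1)=h_nH_{n-1,k}-\E[X_{nk}\I(X\ge2)].
\]
The measure of single events is therefore at most $\mu$, and falls short of it by a total mass of at most $w^2$.

For the copies, run for time $h_n$, the step is empty with probability $e^{-w}\ge1-w$. The measure of single events lies between $e^{-h_n(H+a)}\mu(k,da)$ and $\mu(k,da)$. It falls short of $\mu$ by at most $w(w+h_nm_Q)\le(1+m_Q)w^2$.

A maximal coupling thus achieves (i) or (ii) with probability at least $1-(2+m_Q)w^2$. We complete each step from its conditional law given its class. After a failure, or after stage $\nu$, the systems continue independently. Given the past, each piece of $(U_k)_{k\in I}$ has a fixed length and the correct law. By the Markov property, the concatenated processes are independent copies of $U$. Since they are increasing, the probability of a failure with $\tau_n\le t$ is at most
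\[
(2+m_Q)\,\E\Big[\Big(\sum_{k\in I}U_k(t)\Big)^2\sum_{n:\tau_n\le t}h_n^2\Big]\le(2+m_Q)\frac{C_1t}{bd}\,s^2\,\E U(t)^2 .
\]
Lemma \ref{branch} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Tlem}]
Jensen's inequality gives
\begin{equation}\label{jensen}
\Psi_r(\theta)\ge e^{rK+m_Q\theta}-1,
\end{equation}
so $T(r)<\infty$. By the Cauchy--Schwarz inequality, $\Psi_r$ is finite near zero, so $T(r)>0$. If $r>0$, $0<c<1$ and $\Psi_r(\theta)<\infty$, then
\[
1+\Psi_{cr}(c\theta)\le(1+\Psi_r(\theta))^c<1+c\Psi_r(\theta).
\]
Hence $T(cr)=\int_0^\infty c\,d\theta/\Psi_{cr}(c\theta)>T(r)$.

Next fix $r\ge0$. We claim that $1/\Psi_{r'}(\theta)\to1/\Psi_r(\theta)$ as $r'\to r$, for all $\theta>0$ with at most one exception. If $\Psi_r(\theta)=\infty$, this is Fatou's lemma. Otherwise, apart from one value of $\theta$, there is $\theta'>\theta$ with $\Psi_r(\theta')<\infty$. For every $r'\ge r\theta/\theta'$, the variable
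\[
\ell^{r'}e^{\theta A}=(\ell^re^{\theta'A})^{\theta/\theta'}\,\ell^{\,r'-r\theta/\theta'}
\]
is $Q$-integrable by H\"older's inequality. These $r'$ form a neighborhood of $r$ in $[0,\infty)$, so dominated convergence proves the claim. With the bound \eqref{jensen}, the claim implies that $T$ is continuous.

Since $Q(\ell<x)\le x$, the variable $\log\ell(A)$ has all moments under $Q$. From $0\le e^z-1-z\le z^2(1+e^z)$ and H\"older's inequality, we obtain for small $r,\theta$ that
\[
0\le\Psi_r(\theta)-(rK+m_Q\theta)\le C(r+\theta)^2 .
\]
Thus $1/\Psi_r(\theta)-1/(rK+m_Q\theta)$ is bounded near the origin. By \eqref{jensen}, $\log\gamma$ is finite, and dominated convergence gives
\[
T(r)-\int_0^1\frac{d\theta}{rK+m_Q\theta}\to\frac{\log\gamma}{m_Q}\qquad(r\downarrow0).
\]
Evaluating the integral proves the expansion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{upper}]
For $0\le u<T(r)$ define $\theta(u)$ by $\int_0^{\theta(u)}d\theta/\Psi_r(\theta)=u$. Then $\theta'(u)=\Psi_r(\theta(u))$, so $\theta(\cdot)$ is increasing and convex. Put
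\[
V_n=(L^t_{nk})^p\exp\{\theta(t-\tau_n)H_{nk}\}\quad\text{if } n<\kappa_k \text{ and } \tau_n\le t,
\]
and $V_n=(L^t_{nk})^p$ otherwise. We show that $V_n$ is a supermartingale.

Condition on $\G_{n-1}$. If $\kappa_k\le n-1$ or $\tau_n>t$, then $V_n\le V_{n-1}$. Otherwise write $u=\theta(t-\tau_n)$, $H=H_{n-1,k}$ and $L=L^t_{n-1,k}$. If $X_{nk}\ne1$, then $V_n\le L^pe^{uH}$. If $X_{nk}=1$, then $V_n=L^pe^{uH}\ell(A_{nk})^pe^{uA_{nk}}$. For both choices of $p$, the factor $\ell(A_{nk})^pe^{uA_{nk}}$ has mean $1+\Psi_r(u)$. Since $\PP(X_{nk}=1|\G_{n-1})\le h_nH$,
\[
\E(V_n|\G_{n-1})\le L^pe^{uH}\{1+h_nH\Psi_r(u)\}\le L^p\exp\{H(u+h_n\Psi_r(u))\}\le V_{n-1}.
\]
The last step uses $u+h_n\Psi_r(u)\le\theta(t-\tau_{n-1})$, which holds by convexity.

By \eqref{jensen} and $m_Q\ge1$,
\[
T(r)-t\le\int_{\theta(t)}^\infty\frac{d\theta}{e^\theta-1}=-\log(1-e^{-\theta(t)}).
\]
Hence $V_0=e^{b\theta(t)}\le M$. As $V_n\ge(L^t_{nk})^p$, both claims follow from Lemma \ref{ville}.
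\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
By passing to subsequences, we may assume that $\rho_d\to\rho\in[0,1]$. Put $t_d=T(\rho_d)+\eta/2$, and let the superscript $(1)$ indicate initial mass one. We first show that
\begin{equation}\label{seed}
\rho_dY^{(1)}(t_d)\to\zeta\ \text{ almost surely},\qquad\text{where }\ \E e^\zeta=\infty .
\end{equation}
If $\rho>0$, this holds with $\zeta=\rho Y^{(1)}(T(\rho)+\eta/2)$, by Lemmas \ref{Tlem} and \ref{blow}. If $\rho=0$, Lemmas \ref{Tlem} and \ref{branch} give convergence to $\zeta=\gamma'W^{(1)}$, where $\gamma'=\gamma e^{m_Q\eta/2}$. In this case put $u=\gamma'e^{-m_Qt}$. The definition of $\gamma$ gives
\[
\int_u^\infty\frac{d\theta}{\Psi_0(\theta)}=\frac1{m_Q}\log\frac\gamma u+o(1)=t-\frac\eta2+o(1)\qquad(t\to\infty).
\]
For large $t$, the conditional Jensen inequality and Lemma \ref{blow} yield $\E e^\zeta\ge\E e^{uU^{(1)}(t)}=\infty$. This proves \eqref{seed}.

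An infinite moment bounds the tail from below only along a sequence of levels. We reach all levels by branching. Choose $a_0$ such that $E=\{a\le a_0:\ell(a)\ge1\}$ has probability $q=Q(E)>0$. Consider the event that $U$ makes exactly $j\ge1$ jumps in $[0,\eta/2]$, all with marks in $E$. On this event the rate of the $i$th jump is at least $i$, and the mass never exceeds $b+ja_0$. Its probability is therefore at least
\[
q^j\,j!\,\frac{(\eta/2)^j}{j!}\,e^{-(b+ja_0)\eta/2}\ge e^{-C_3j},
\]
where $C_3>0$ does not depend on $j$. On this event $Y(\eta/2)\ge0$ and $U(\eta/2)\ge j+b$. By Lemma \ref{branch}, the subsequent increment of $Y$ is a sum of $j$ independent copies of $Y^{(1)}$ and of one further independent process of the same kind. That process is a time-changed random walk with mean step $K>0$. It stays nonnegative forever with a probability $c_0>0$ that does not depend on its initial mass.

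Fix $\epsilon>0$. Since $\E e^\zeta=\infty$, there is $y_0\ge C_3/\epsilon$ with $\PP(\zeta>y_0)>e^{-(1+\epsilon)y_0}$. By \eqref{seed}, the same inequality holds for $\rho_dY^{(1)}(t_d)$ when $d$ is large. Taking $j=\lceil y_d/y_0\rceil$, we obtain
\[
\PP\{\rho_dY(T(\rho_d)+\eta)\ge y_d\}\ge c_0e^{-C_3j}e^{-(1+\epsilon)jy_0}\ge c_0e^{-(1+2\epsilon)(y_d+y_0)} .
\]
As $y_d\to\infty$ and $\epsilon$ is arbitrary, the lemma is proved.
\end{proof}

In the next two proofs we apply Lemma \ref{second} to the \emph{$(t,x)$-selection}. For each arm $k$, it selects the payoffs that enter $L^t_{nk}$, up to and including the first stage at which $L^t_{nk}>x$. If an observed payoff of $k\in I$ is not selected, then $L^t_{*k}>x$, or $\tau_\nu>t$, or the coupling fails. Hence, by Lemmas \ref{clock} and \ref{couple}, if $t_B+d^{-1/4}\le t=O(\log\log d)$,
\begin{equation}\label{pi}
\pi\le\max_{|I|=s}\PP_I\Big(\max_{k\in I}L^t_{*k}>x\Big)+o(1).
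\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
By monotonicity we may take $B=(1\mp\epsilon)B^*$. Passing to subsequences, we may assume that $r_d\to r$, and $r<1$ by Assumption \ref{as2}. Note that $s=(d/s)^{r_d}$ and $1/r_d=O(\log d)$. Thus $T(r_d)=O(\log\log d)$, and Lemmas \ref{clock} and \ref{couple} apply. By Lemma \ref{Tlem}, both for $r>0$ and for $r=0$,
\begin{equation}\label{Delta}
T(cr_d)-T(r_d)\to\Delta(c)\qquad(c>0),
\end{equation}
where $\Delta$ is continuous and strictly decreasing, with $\Delta(1)=0$. Finally,
\[
t_B-T(r_d)=m_P^{-1}\log\{1\mp\epsilon(1-e^{-m_PT(r_d)})\}
\]
and $T(r_d)\ge T(1)>0$. So $|t_B-T(r_d)|\ge3\eta$ for some fixed $\eta>0$.

\emph{The lower bound.} Here $t_B\le T(r_d)-3\eta$. Put $t=t_B+\eta$. By \eqref{Delta}, we can fix $\delta>0$ such that $\rho=(1+\delta)r_d$ satisfies $\rho\le1$ and $T(\rho)\ge t+\eta$ for large $d$. Let
\[
a=\frac{1+\delta/2}{1+\delta}<1,\qquad x=(d/s)^a,\qquad M=(1-e^{-\eta})^{-b},
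\]
so that $x^\rho=s^{1+\delta/2}$. Use the $(t,x)$-selection. By \eqref{pi} and Lemma \ref{upper},
\[
\pi\le sMx^{-\rho}+o(1)=Ms^{-\delta/2}+o(1)\to0.
\]
By Lemmas \ref{second}(ii) and \ref{upper},
\[
\frac{s^2v}d\le\frac{\chi M}{\rho K}\cdot\frac{sx}d\cdot sx^{-\rho}\le C(\log d)\,(s/d)^{1-a}\to0 .
\]
Lemma \ref{second}(i) now gives $\R_d(B)\to1$.

\emph{The upper bound.} Here $t_B\ge T(r_d)+3\eta$. By \eqref{Delta}, we can fix $\delta\in(0,1)$ such that $\rho=r_d/(1+3\delta)$ satisfies $T(\rho)\le T(r_d)+\eta$ for large $d$. Put $\rho'=(1-\delta/4)\rho$. Again by \eqref{Delta}, we can fix $\eta'\in(0,\eta/2)$ with $T(\rho')\ge T(\rho)+3\eta'$ for large $d$. Set
\[
t=T(\rho)+2\eta'\le t_B-\eta,\qquad x=(d/s)^{1+2\delta},
\]
and reject when $\max_kL^t_{*k}\ge x$.

We have $d=(d/s)^{1+r_d}$ and
\[
(1+2\delta)(1+\rho')\ge1+2\delta+(1-5\delta/4)r_d\ge1+r_d+3\delta/4.
\]
By Lemma \ref{upper}, the type I error is at most $Cdx^{-1-\rho'}\le C(d/s)^{-3\delta/4}\to0$.

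Under the alternative, apply Lemma \ref{lower} with $y_d=\rho\log x=\frac{1+2\delta}{1+3\delta}\log s$. It gives
\[
s\,\PP\{Y(T(\rho)+\eta')\ge\log x\}\to\infty .
\]
So, with probability tending to one, one of the $s$ independent copies has $Y_k(T(\rho)+\eta')\ge\log x$. By Lemma \ref{clock} and \eqref{transfer}, the test rejects with probability tending to one, uniformly over the alternative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Put $t=t_B+d^{-1/4}$. We have $e^{m_Qt_B}\sim(m_Pz/b)^{m_Q/m_P}\log d$. By Lemma \ref{branch}, for either sign,
\[
\frac1{\log d}\,\sup_{u\le t_B\pm d^{-1/4}}Y(u)\to\frac Ww\quad\text{almost surely}.
\]
By Lemma \ref{clock}, \eqref{transfer} and the continuity of $F$, for each $a>0$,
\[
\PP\Big(\max_{k\in I}L^t_{*k}\le d^{\,a}\Big)\to F(aw)^s,
\]
uniformly over $|I|=s$ and $\mathcal P_I$.

Fix $\delta\in(0,1)$ and reject when $\max_kL^t_{*k}>d^{1+\delta}$. Under the null hypothesis each $L^t_{nk}$ is a martingale with mean one, so the type I error is at most $d^{-\delta}$ by Lemma \ref{ville}. Thus $\limsup\R_d(B)\le F((1+\delta)w)^s$.

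Conversely, use the $(t,d^{1-\delta})$-selection. Lemma \ref{second}(ii) gives $v\le Cd^{1-\delta}$. By \eqref{pi} and Lemma \ref{second}(i), $\liminf\R_d(B)\ge F((1-\delta)w)^s$. Let $\delta\downarrow0$. The limit lies in $(0,1)$ by Lemma \ref{branch}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
Note that $d^{-1/8}\le\lambda\to0$.

For (i), put $t=t_B+d^{-1/4}=o(\lambda)$ and $y=\epsilon_0\log d/(\chi t)$. Select an observed payoff $A_{nk}$ exactly when $\tau_n\le t$ and $H_{n-1,k}\le y$. In the notation of Lemma \ref{second},
\[
\E_\varnothing(\tilde L_{nk}^2|\G_{n-1})\le\tilde L_{n-1,k}^2\{1+\chi yh_n\I(\tau_n\le t)\}.
\]
So $\tilde L_{nk}^2\exp\{-\chi y(\tau_n\wedge t)\}$ is a supermartingale, and $v\le e^{\chi yt}=d^{\epsilon_0}$. Hence $s^2v/d\to0$. By Lemmas \ref{clock}, \ref{couple} and \ref{short},
\[
\pi\le s\,\PP\{U(t)>y\}+o(1)\le Csty^{-\alpha}+o(1)\le C(t/\lambda)^{1+\alpha}+o(1)\to0.
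\]
Lemma \ref{second}(i) proves (i).

For (ii), we may assume that $B\le d$, so that $t_B\asymp B/d$. Reject when $\max_kL^{t_B}_{*k}\ge d^2$. By Lemma \ref{ville}, the type I error is at most $1/d$. Put $u=t_B/4$ and $y=8\log d/(Ku)$. Let $E$ be the event that the first jump of $U$ occurs before time $u$ and has a mark $a>y$ with $\ell(a)\ge1/d$. Since $Q(\ell<1/d)\le1/d$,
\[
s\,\PP(E)\ge s(1-e^{-bu})(cy^{-\alpha}-1/d)\ge c(u/\lambda)^{1+\alpha}-o(1)\to\infty .
\]
Given $E$, the number of jumps in the next $u$ units of time dominates a Poisson variable with mean $8\log d/K$. With conditional probability tending to one, there are at least $j=\lceil4\log d/K\rceil$ such jumps, and by the law of large numbers the first $j$ of them add at least $3\log d$ to $Y$. Therefore, with probability tending to one, some copy $Y_k$ reaches $2\log d$ by time $t_B/2$. Since $t_B\gg d^{-1/4}$, Lemma \ref{clock} and \eqref{transfer} show that the power tends to one.
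\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
By Lemma \ref{hoeff} and a union bound over at most $d\lceil B\rceil$ pairs, under any law on $[1,C_2]^d$,
\begin{equation}\label{conc}
\max_{k,j}\sqrt j\,|\bar A_k(j)-\E A_{1k}|\le\tfrac32C_2\sqrt{\log d}
\end{equation}
with probability at least $1-2d\lceil B\rceil d^{-9/2}\to1$. If all means equal $m$, then $\hat m-m=\Xi_\nu/D_\nu$, with $\Xi$ as in \eqref{mart}. As $j\le D_\nu$, we get $\sqrt j\,|\hat m-m|\le|\Xi_\nu|/\sqrt B$, which has a bounded second moment. This proves (i).

Under the alternative, Lemma \ref{clock} gives $\hat m\to m_P$ in probability. Let $C_4=64C_2^2/(m_Q-m_P)^2$. By \eqref{conc}, it suffices to show that some arm of $I$ is observed at least $C_4\log d$ times. By Lemmas \ref{clock} and \ref{couple}, this reduces to
\begin{equation}\label{many}
\PP\Big\{\max_{k\in I}J_k(t_B-1)\ge C_4\log d\Big\}\to1 .
\end{equation}
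For fixed $s$, this follows from Lemma \ref{branch}, since $e^{m_Qt_B}/\log d\to\infty$.

For $s\to\infty$, consider the auxiliary law $P'=e^{-1}Q+(1-e^{-1})\delta_{C_2+1}$. The pair $(P',Q)$ satisfies Assumptions \ref{as1} and \ref{as3}, and for this pair $Y=J$. Let $\tilde T$ be its function $T$, and put $\rho=\log s/(2C_4\log d)$. Lemma \ref{lower} gives
\[
\PP\{J(\tilde T(\rho)+1)\ge C_4\log d\}\ge s^{-1/2-o(1)}.
\]
By Lemma \ref{Tlem}, $\tilde T(\rho)\le m_Q^{-1}\log(1/\rho)+O(1)$. Hence $t_B\ge\tilde T(\rho)+2$ if the constant $C$ in the theorem is large enough. Then \eqref{many} follows from the independence of the copies.
\end{proof}

\section{Technical results}\label{appB}
The first lemma does not use the urn mechanism. It holds for any design with a bounded horizon that chooses arms on the basis of past observations. Let $\PP_I$ be the law of the data when ${\bf A}_1$ has the product law in $\mathcal P_I$. A \emph{selection} is a family of indicators $\xi_{nk}\le\I(X_{nk}\ge1,\,n\le\nu)$, each measurable with respect to $\sigma(\G_{n-1},{\bf X}_n)$. Put
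\begin{gather*}
\tilde L_{nk}=\prod_{i\le n:\ \xi_{ik}=1}\ell(A_{ik}),\qquad v=\max_k{\rm Var}_\varnothing(\tilde L_{\nu k}),\\
\pi=\max_{|I|=s}\PP_I(\text{some observed payoff of an arm in $I$ is not selected}).
\end{gather*}

\begin{lemma}\label{second}
Let Assumptions \ref{as1}--\ref{as2} hold.
\begin{enumerate}[label=(\roman*)]
\item If $s^2v/d\to0$, then $\R_d(B)\ge1-\pi-o(1)$.
\item Let $x\ge1$, and suppose that $\tilde L_{n-1,k}\le x$ whenever $\xi_{nk}=1$. Then $v\le Cx$, and for $0<\rho\le1$,
\[
v\le\frac{\chi\,x^{1-\rho}}{\rho K}\max_k\E_\varnothing\tilde L_{\nu k}^{1+\rho}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For every set $I$, the product $\prod_{k\in I}\tilde L_{nk}$ is a $\PP_\varnothing$-martingale with mean one. In particular, the variables $\tilde L_{\nu k}$ have mean one and are uncorrelated.

The conditional laws of $N_n$ and ${\bf X}_n$ do not depend on $I$. So $d\PP_I/d\PP_\varnothing$ is the product of $\ell$ over all observed payoffs of arms in $I$. It equals $\prod_{k\in I}\tilde L_{\nu k}$ when all these payoffs are selected. For every test $\phi$ and $|I|=s$, it follows that
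\[
\E_I\phi\le\pi+\E_\varnothing\Big[\phi\prod_{k\in I}\tilde L_{\nu k}\Big].
\]
Take $s$ disjoint blocks of $\lfloor d/s\rfloor$ arms, and average over the sets $I$ with one arm in each block. Let $Z_j$ be the average of $\tilde L_{\nu k}-1$ over block $j$, and let $\Lambda=\prod_{j\le s}(1+Z_j)$. Since $\E_\varnothing\Lambda=1$,
\[
\min_{|I|=s}\E_I\phi\le\pi+\E_\varnothing[\phi\Lambda]\le\pi+\E_\varnothing\phi+\E_\varnothing(1-\Lambda)^+ .
\]
By orthogonality, $\E_\varnothing(\sum_jZ_j)^2=\E_\varnothing\sum_jZ_j^2\le2s^2v/d\to0$. If $\max_j|Z_j|\le1/2$, then $|\log\Lambda-\sum_jZ_j|\le\sum_jZ_j^2$. Thus $\Lambda\to1$ in probability, which proves (i).

For (ii), summing conditional increments gives, for $\rho>0$,
\[
\E_\varnothing\tilde L_{\nu k}^{1+\rho}-1=\Psi_\rho(0)\sum_n\E_\varnothing\big[\xi_{nk}\tilde L_{n-1,k}^{1+\rho}\big].
\]
We have $\Psi_1(0)=\chi$, and $\Psi_\rho(0)\ge\rho K$ by Jensen's inequality. Comparing the identities for $1$ and for $\rho$ gives the displayed bound. For $\rho=1/2$, the Cauchy--Schwarz inequality gives $\E_\varnothing\tilde L_{\nu k}^{3/2}\le(1+v)^{1/2}$. Hence $v\le C\{x(1+v)\}^{1/2}$. Since the horizon is bounded, $v$ is finite, and so $v\le Cx$.
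\end{proof}

The next two lemmas are standard for integer marks \cite[Chapter III]{AN}. We include proofs for the present setting.

\begin{lemma}\label{branch}
Let $Q$ have a finite second moment. Then $\E U(t)^2\le Ce^{2m_Qt}$, and the martingale $e^{-m_Qt}U(t)$ converges almost surely and in $L^2$ to a variable $W>0$. The function $F$ is continuous, and $0<F<1$ on $(0,\infty)$. Under Assumption \ref{as1}, almost surely,
\[
e^{-m_Qt}J(t)\to W/m_Q,\qquad e^{-m_Qt}Y(t)\to KW/m_Q,
\]
and the last limit also holds for $\sup_{u\le t}Y(u)$. The sum of independent copies of $(U,J,Y)$ with initial masses $a$ and $a'$ is a copy with initial mass $a+a'$.
\end{lemma}

\begin{proof}
By the law of large numbers, the rate of the $j$th jump grows linearly in $j$. So there is no explosion, and $J(t)\to\infty$. The last claim holds because jump rates add. The generator sends $u$ to $m_Qu$ and $u^2$ to $2m_Qu^2+u\E_QA^2$. By Dynkin's formula and localization, $e^{-m_Qt}U(t)$ is a martingale with second moment at most $b^2+b\E_QA^2/m_Q$. The law of large numbers for the marks gives the limits of $J$, of $Y$ and of its running maximum.

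By additivity, $\PP(W=0)=q^a$ for initial mass $a$, with some $q\in[0,1]$. Conditioning on the first jump gives $q=\E_Qq^{1+A}\le q^2$. Since $\E W>0$, we get $q=0$. Also, $W=e^{-m_Q\sigma}W'$, where the first jump time $\sigma$ is exponential and independent of $W'$. Hence $F$ is continuous and positive on $(0,\infty)$. Finally, $W$ is unbounded, because its conditional expectation $e^{-m_Q}U(1)$ is unbounded.
\end{proof}

\begin{lemma}\label{blow}
Under Assumption \ref{as1}, let $U(0)=1$, and let $r,u\ge0$ with $r+u>0$. If $t>\int_u^\infty d\theta/\Psi_r(\theta)$, then $\E e^{rY(t)+uU(t)}=\infty$.
\end{lemma}

\begin{proof}
Write $e^{f(t)}$ for this expectation. Since $\E Y(t)=K\E J(t)\ge0$, Jensen's inequality gives $f\ge u$. As a function of the initial mass $a$, the expectation is multiplicative and at least one. It is therefore monotone and equals $e^{af(t)}$. Conditioning on the first jump yields
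\[
e^{t+f(t)}=e^u+\int_0^te^{z+f(z)}\{1+\Psi_r(f(z))\}\,dz .
\]
If $f(t)<\infty$, then $f$ is absolutely continuous on $[0,t]$, with $f(0)=u$ and $f'=\Psi_r(f)\in(0,\infty)$ almost everywhere. Hence $t=\int_u^{f(t)}d\theta/\Psi_r(\theta)$, contrary to the hypothesis.
\end{proof}

\begin{lemma}\label{short}
If $\alpha\ge3$ and $Q(A>y)=O(y^{-\alpha})$, then $\PP\{U(t)-b>y\}\le Cty^{-\alpha}$ for $t\le1$ and $y\ge1$.
\end{lemma}

\begin{proof}
The expected number of marks larger than $y$ up to time $t$ is $Q(A>y)\int_0^t\E U(u)\,du\le Cty^{-\alpha}$. If there are none, $U$ agrees on $[0,t]$ with the process $\bar U$ whose marks are truncated at $y$. Put $g(t)=\E(\bar U(t)-b)^{\alpha+1}$, which is finite because these marks are bounded. We have
\[
(z+a)^{\alpha+1}-z^{\alpha+1}\le C(z^\alpha a+a^{\alpha+1})\quad(z,a\ge0),\qquad\E_Q(A\wedge y)^{\alpha+1}\le Cy.
\]
Dynkin's formula gives, for $t\le1$,
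\[
g'(t)\le C\,\E\big[\bar U(t)\{(\bar U(t)-b)^\alpha+y\}\big]\le C\{g(t)+y\}.
\]
As $g(0)=0$, Gronwall's inequality gives $g(t)\le Cty$. Markov's inequality completes the proof.
\end{proof}

\section{Some auxiliary results}\label{appC}
\begin{lemma}[Optional stopping and the maximal inequality; \cite{Doob}, Chapter VII]\label{ville}
Let $V_n$ be a nonnegative supermartingale. Then $\E V_\sigma\le\E V_0$ for every bounded stopping time $\sigma$, and $\PP(\sup_nV_n\ge x)\le\E V_0/x$ for $x>0$.
\end{lemma}

Whether $A_{nk}$ is observed is decided independently of its value. By optional skipping \cite[Chapter III]{Doob}, the observed payoffs of an arm form an initial segment of an i.i.d.\ sequence. The following inequality therefore applies to them.

\begin{lemma}[Hoeffding \cite{Hoe}]\label{hoeff}
Let $\bar A$ be the average of $j$ i.i.d.\ variables with values in $[0,C_2]$. Then $\PP(\sqrt j\,|\bar A-\E\bar A|>x)\le2e^{-2x^2/C_2^2}$ for $x>0$.
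\end{lemma}

\end{document}
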